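\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}\item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Bias}{\mathsf{B}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\RE}{\operatorname{Re}}

\begin{document}

\begin{center}
{\Large\textbf{Unavoidable Bias in Online Parameter Inference:\\[2pt] Memory Bounds for Gaussian State-Space Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how close any algorithm can come to the posterior of a static parameter if it keeps $M$ bits of memory and sweeps $r$ times through $n$ observations. For a complex sinusoid in Gaussian white noise, with a uniform frequency prior, a Gaussian amplitude prior and true amplitude zero, the smallest total variation bias is $(1-\log(rM)/\log n)_++O(\log\log n/\log n)$ whenever $M\geq\log^2n$. Importance sampling from the prior attains it. Thus the bias of every one-pass method with $n^{o(1)}$ memory tends to one, in a linear Gaussian model with three parameters. We then consider non-explosive linear Gaussian models of fixed state and observation dimension, with polynomially bounded coefficients and data. Up to powers of $\log n$, the worst-case memory needed for an accurate posterior equals a covering number of the set of possible Kalman filter poles, whatever the parameter dimension. Finally, for Gaussian regression with $d$ parameters and $s$ derivatives, we show that memory $n^{\beta}$ can fail for most parameters drawn from the prior if $\beta<\min\{1,d/(2s)\}$, and suffices on average if $\beta>d/(2s)$.
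\end{abstract}

\section{Introduction}

A state-space model consists of a hidden Markov chain $\{X_t\}$ and observations $\{Y_t\}$, whose joint law depends on a static parameter $\theta\in\Theta\subseteq\mathbb{R}^d$ with prior $\pi$. Our concern is the posterior $\pi_n$ of $\theta$ given $y_{1:n}=(y_1,\dots,y_n)$. Following it as $n$ increases, with resources that do not increase, is a long-standing problem of sequential Monte Carlo (SMC); see \cite{jacob,kantas}.

The SMC$^2$ algorithm \cite{chopin} is consistent, but goes back to the first observation whenever it moves its particles. Zhou and Jasra \cite{zj} avoid this by cutting the data into windows and summarizing the past by a kernel density estimate. Their consistency result needs an effort that can be exponential in $d$. With less effort the method is biased, and under mixing conditions they bound the infinite-particle bias uniformly in time. They have in mind posteriors that need not concentrate, and they leave the finite-sample bias open. Behind this lies a question which does not refer to any particular method. \emph{How small can the bias be made by an algorithm that does not keep the data?}

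We study this question for all algorithms that have $M$ bits of memory and make $r$ sweeps through the data. The horizon $n$ is known to the algorithm. There are three results.

The first gives the optimal bias in a standard model, the sinusoid of unknown frequency and amplitude in white noise. Take a uniform frequency prior and a Gaussian amplitude prior, and let the true amplitude be zero, so that the posterior of the frequency does not concentrate. If $rM=n^{\alpha}$ with $0<\alpha\leq1$ and $M\geq\log^2 n$, then
\[
\text{the smallest possible bias converges to } 1-\alpha .
\]
So in this model every method whose memory and number of sweeps are $n^{o(1)}$ ends up asymptotically singular to the posterior. The optimum is attained by particles that never move.

The second result says when online inference is possible for non-explosive linear Gaussian models with polynomially bounded coefficients and data. Let the poles of the steady-state Kalman filter lie in a set $S$. Let $\mathcal{N}_n(S)$ be the number of discs needed to cover $S$, where each disc has radius proportional to its distance from the unit circle plus $1/n$. Then $\mathcal{O}(\mathcal{N}_n(S)\log^2n)$ bits give the posterior to within $1/n$, for every prior and every $d$. Conversely, for each closed $S$ that is symmetric about the real axis, there is a model with poles in $S$ for which $\mathcal{N}_n(S)/\log^6n$ bits leave a worst-case bias near one.

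The third result shows that such failures are not confined to exceptional parameters or to filters with long memory. For regression models with independent observations and $s$ derivatives in $\theta$, the memory required can be almost $n^{\min\{1,d/(2s)\}}$ for most $\theta$. The exponent is sharp when $d\leq2s$.

Section \ref{sec:algo} defines the class of algorithms, describes the two procedures behind our main upper bounds and discusses earlier work. The theorems are in Section \ref{sec:theory} and are proved in the appendices. Section \ref{sec:ex} gives examples and Section \ref{sec:summary} lists what remains open.

\section{Algorithms}\label{sec:algo}

\subsection{Notations}

We write $\ell=\log n$ and $\|\mu-\mu'\|_{\tv}=\sup_A|\mu(A)-\mu'(A)|$. On $\CC^n$ we use $\langle v,y\rangle=\sum_t\bar v_ty_t$ and the Euclidean norm $|\cdot|$. The closed unit disc is $\mathbb{D}$. The law $\CN(m,\sigma^2)$ on $\CC$ has mean $m$ and independent Gaussian real and imaginary parts of variance $\sigma^2/2$. The variables $\varepsilon_1,\varepsilon_2,\dots$ are always independent $\CN(0,1)$. The law of the data under $\theta$ is $\PP_\theta$, and $\PP_0$ is the law under which $Y_t=\varepsilon_t$. Constants $c,C$ do not depend on $n,M,r$ and may change from line to line. All statements are for sufficiently large $n$.

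\subsection{Algorithms with Limited Memory}

An \emph{$(M,r)$-algorithm} has a random seed $U$, independent of the data, and a state in $\{0,1\}^M$. It reads $y_1,\dots,y_n$ in order, $r$ times. After each reading, the new state is a measurable function of $U$, the number of the sweep, $t$, the old state and $y_t$. At the end it returns $\hat\theta$, a measurable function of $U$ and the last state. Let $\hat\pi_n$ be the conditional law of $\hat\theta$ given the data. The \emph{bias} at $\theta$ is
\[
\Bias_n(\theta)=\E_\theta\|\hat\pi_n-\pi_n\|_{\tv}.
\]

If a method returns a random measure $\pi_n^N$, such as a set of weighted particles, we draw $\hat\theta$ from it. Then $\hat\pi_n(\varphi)=\E[\pi_n^N(\varphi)\,|\,y_{1:n}]$. Hence $\Bias_n$ measures the finite-sample bias over test functions $0\leq\varphi\leq1$, and Monte Carlo variance is not charged. Neither is computing time.

Suppose numbers are stored with $\mathcal{O}(\ell)$ bits. The method of \cite{zj}, with $N$ parameter particles, $N_x$ state particles and window $T$, then has $r=1$ and $M=\mathcal{O}(NN_xT\ell)$. SMC$^2$, used for the marginal of $\theta$, has $M=\mathcal{O}(NN_x\ell)$ and starts a new sweep for each round of Metropolis--Hastings proposals.

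\subsection{Importance Sampling for a Harmonic Model}\label{sec:is}

Let $\theta=(\omega,a)\in[0,2\pi)\times\CC$ and
\begin{equation}\label{eq:harm}
X_0=a,\qquad X_t=e^{i\omega}X_{t-1},\qquad Y_t=X_t+\varepsilon_t .
\end{equation}
Under the prior, $\omega\sim\nu$ and $a\sim\CN(0,1)$ are independent. Put
\[
\xi(\omega)=\frac1{\sqrt n}\sum_{t=1}^ny_te^{-i\omega t},\qquad I(\omega)=|\xi(\omega)|^2,\qquad w(\omega)=\exp\Big\{\frac{n}{n+1}I(\omega)\Big\},\qquad Z=\int w\,d\nu .
\]
Integrating out $a$ shows that $\omega$ has posterior density $w/Z$ with respect to $\nu$, as is familiar from Bayesian spectrum analysis \cite{bretthorst}. Given $\omega$, the posterior of $a$ is $\CN(\sqrt n\,\xi(\omega)/(n+1),1/(n+1))$.

The importance sampler draws $\omega^1,\dots,\omega^N$ independently from $\nu$ and accumulates each $\xi(\omega^j)$. It selects one particle with probability proportional to $w(\omega^j)$, and draws $a$ from the conditional law above. With $r$ sweeps it treats at most $\lceil N/r\rceil$ particles per sweep. Between sweeps it retains only the currently selected particle and the total weight so far.

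\subsection{A Filter Bank for Linear Gaussian Models}\label{sec:bank}

Consider the model with $X_t\in\mathbb{R}^{d_x}$, $Y_t\in\mathbb{R}^{d_y}$ and
\begin{equation}\label{eq:lg}
X_1\sim\mathcal{N}(\bar x,\Sigma_1),\qquad X_{t+1}=AX_t+W_t,\qquad Y_t=HX_t+V_t .
\end{equation}
Here $X_1$, the $W_t\sim\mathcal{N}(0,\Sigma_W)$ and the $V_t\sim\mathcal{N}(0,\Sigma_V)$ are independent. All coefficients are measurable functions of $\theta$.

For $z\in\mathbb{D}$ set $\rho(z)=(1-|z|+1/n)/8$. For non-empty $S\subseteq\mathbb{D}$, let $\mathcal{N}_n(S)$ be the least number of closed discs, each with a centre $z\in\mathbb{D}$ and radius $\rho(z)$, that cover $S$. This is essentially a covering number for the hyperbolic metric, cut off at distance $1/n$ from the unit circle.

Take a smallest cover. Around each centre $z_0$, place $L=\mathcal{O}(\ell)$ equally spaced nodes on the circle of radius $2\rho(z_0)$. The filter bank keeps $Q_t=\sum_{k\leq t}y_ky_k^\top$. At each node $z$ it also runs the recursions
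\begin{equation}\label{eq:bank}
\mathsf{f}_t(z)=z\,\mathsf{f}_{t-1}(z)+y_t,\qquad \mathsf{g}_t(z)=\mathsf{g}_{t-1}(z)+\mathsf{f}_{t-1}(z)y_t^\top,\qquad \mathsf{h}_t(z)=\mathsf{h}_{t-1}(z)+z^{t-1}y_t,
\end{equation}
started from zero, with $\mathcal{O}(\ell)$ bits per number. Appendix \ref{app:consis} shows how to recover the likelihood at any $\theta$ from these numbers.

\subsection{Related Methods and Lower Bounds}

Other fixed-cost particle methods include the nested particle filter \cite{crisan}. Approximate sufficient statistics are built from polynomial expansions in \cite{erol,huggins}. For regular models with independent observations, recursive Gaussian approximations satisfy Bernstein--von Mises theorems \cite{lee1,lee2}. These papers analyse particular procedures, whereas our lower bounds apply to all procedures.

Our main tool comes from communication complexity. Shamir \cite{shamir} showed that little memory makes it hard to find one biased coordinate among many. Braverman et al.~\cite{braverman} proved a Hellinger bound of this kind for interactive protocols, building on \cite{baryossef,jayram}. Proposition \ref{prop:info} is a version of their bound for non-orthogonal Gaussian signals. We prove it directly, using concentration of measure much as in \cite{han}. See \cite{pensia} for recent memory bounds in testing. Those results concern detecting or estimating a signal that is present. In Theorem \ref{theo:bias} no signal is present, the task is to sample, and the optimal error is found exactly. The posterior there behaves like the random energy model \cite{derrida} at its critical temperature. The link between the size of importance weights and the number of samples is the subject of \cite{chatterjee}.

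The closest work to Theorem \ref{theo:consis} is that of Rashidinejad, Jiao and Russell \cite{slip}, following \cite{hazan}. They approximate Kalman predictors whose closed-loop matrix is diagonalizable with real eigenvalues by polylogarithmically many fixed filters. They also show that general eigenvalues need linearly many filters. Their lower bound is for approximation by linear subspaces. We treat the full likelihood and general pole sets, and our lower bound holds for arbitrary algorithms run on data from the model.

\section{Theoretical Results}\label{sec:theory}

\subsection{Bias}

In model \eqref{eq:harm}, let $\Bias_n^\star(M,r)$ be the infimum of the bias over all $(M,r)$-algorithms when the true amplitude is $a=0$. The algorithm may be designed for this case. Define
\[
\Psi_n(u)=\E_0\big[\pi_n(I(\omega)>u)\big].
\]
The next theorem is proved in Appendix \ref{app:bias}.

\begin{theorem}\label{theo:bias}
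There is an absolute constant $C$ such that, in model \eqref{eq:harm}, for all $r\geq1$, all $M\geq\ell^2$ and every frequency prior $\nu$,
\begin{equation}\label{eq:sandwich}
\Psi_n\big(\log(rM)+6\log\ell\big)-\frac C\ell\;\leq\;\Bias_n^\star(M,r)\;\leq\;\Psi_n\big(\log(rM)-3\log\ell\big)+\frac C\ell .
\end{equation}
The upper bound is achieved by importance sampling. If $\nu$ is uniform, then
\begin{equation}\label{eq:law}
\bigg|\Bias_n^\star(M,r)-\Big(1-\frac{\log(rM)}{\log n}\Big)_+\bigg|\leq C\,\frac{\log\log n}{\log n}.
\end{equation}
\end{theorem}

\begin{rem}
Let $\nu$ be uniform and $a=0$. The bias of the method of \cite{zj} tends to one whenever $NN_xT=n^{o(1)}$. This holds for every bandwidth, and for every replacement of the kernel estimate that fits in the same memory. It does not conflict with the bias bound of \cite{zj}, which assumes mixing, takes $N=\infty$ and need not be small. For SMC$^2$, a bias of at most $\epsilon$ requires $rNN_x\geq n^{1-\epsilon-o(1)}$.
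\end{rem}

\begin{rem}
For every $\nu$, at $a=0$, the importance sampler with $\lceil rM\ell^7\rceil$ particles has bias at most $\Bias_n^\star(M,r)+C/\ell$. This follows from \eqref{eq:sandwich} and Lemma \ref{lem:is}. In this sense resampling, moves and adaptation can save only a power of $\log n$ here.
\end{rem}

\subsection{Consistency}

We now ask how much memory makes the bias vanish in model \eqref{eq:lg}. Fix a non-empty $S\subseteq\mathbb{D}$ and $\gamma\geq1$.

\begin{hypA}\label{hyp:poles}
For every $\theta$, the matrix $A$ has spectral radius at most one and $\Sigma_V$ is invertible. There is a positive semi-definite solution $P$ of
\[
P=APA^\top+\Sigma_W-K\Omega K^\top,\qquad \Omega=HPH^\top+\Sigma_V,\qquad K=APH^\top\Omega^{-1},
\]
such that all eigenvalues of $F=A-KH$ (the \emph{poles}) lie in $S$.
\end{hypA}
\begin{hypA}\label{hyp:size}
For every $\theta$, the norms of $A,H,\bar x,\Sigma_1,\Sigma_W,\Sigma_V,\Sigma_V^{-1}$ and $P$ are at most $n^\gamma$.
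\end{hypA}

Unit roots and repeated poles are allowed. No identifiability, mixing or smoothness in $\theta$ is assumed. The proof of the following is in Appendix \ref{app:consis}.

\begin{theorem}\label{theo:consis}
(i) Assume (A\ref{hyp:poles}-\ref{hyp:size}). There is a $C=C(d_x,d_y,\gamma)$ with the following property. The filter bank uses one sweep, at most $C\mathcal{N}_n(S)\ell^2$ bits and at most $C\mathcal{N}_n(S)\ell$ arithmetic operations per observation. For every prior, every $t\leq n$ and all data with $\max_k|y_k|\leq n^\gamma$, its state at time $t$ determines a probability $\hat\pi_t$ with
\[
\|\hat\pi_t-\pi_t\|_{\tv}\leq1/n .
\]
(ii) Let $S$ be closed and invariant under complex conjugation, and consider the model
\begin{equation}\label{eq:damped}
X_1=a,\qquad X_{t+1}=zX_t,\qquad Y_t=X_t+\varepsilon_t,\qquad \theta=(z,a)\in S\times\mathbb{D}.
\end{equation}
It satisfies (A\ref{hyp:poles}-\ref{hyp:size}) with $d_x=d_y=2$. There are a prior, not depending on $n$, and an absolute constant $C$ such that every $(M,r)$-algorithm with $1\leq rM\leq\mathcal{N}_n(S)/\ell^6$ has
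\[
\sup_\theta\Bias_n(\theta)\geq1-C/\ell .
\]
\end{theorem}

\begin{rem}
For $S$ as in (ii), polylogarithmic memory therefore suffices for all models satisfying (A\ref{hyp:poles}-\ref{hyp:size}) if and only if $\mathcal{N}_n(S)$ is polylogarithmic. The constant in (i) does not depend on $d$. Part (i) bounds the memory and the cost of updating it. Drawing from $\hat\pi_t$ remains a $d$-dimensional sampling problem, but one that no longer involves the data record.
\end{rem}

\subsection{Dimension}

The lower bounds above concern particular true parameters, in models whose filters forget slowly. Our last model has independent observations, and we average over the prior. Fix integers $d,s\geq1$.

\begin{hypA}\label{hyp:reg}
The $X_t$ are independent and uniform on $[0,2\pi)$, and independent of the noise. The observation at time $t$ is $(X_t,Y_t)$, with $Y_t=m_\theta(X_t)+\varepsilon_t$. The prior is uniform on $[0,1]^d$. The measurable function $m_\theta(x)\in\CC$ has continuous derivatives in $\theta$ of orders $0,\dots,s$, bounded uniformly in $(\theta,x)$.
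\end{hypA}

The following is proved in Appendix \ref{app:dim}.

\begin{theorem}\label{theo:dim}
(i) If $\beta>d/(2s)$, every model satisfying (A\ref{hyp:reg}) has one-sweep algorithms with at most $n^\beta$ bits for which $\int\Bias_n\,d\pi\to0$.

(ii) If $0<\beta<\min\{1,d/(2s)\}$ and $\epsilon\in(0,1)$, there is a model satisfying (A\ref{hyp:reg}), not depending on $n$, in which every sequence of $(M_n,r_n)$-algorithms with $r_nM_n\leq n^\beta$ has $\limsup_n\int\Bias_n\,d\pi\geq1-\epsilon$.
\end{theorem}

\begin{rem}
Mixing and finitely many derivatives thus cannot guarantee a small bias at bounded memory. In the worst case the memory grows exponentially in $d$, until it is nearly the size of the data.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Gaussian linear model}

The first example in \cite{zj} is a random walk observed in noise, with both variances unknown. More generally take $d_x=d_y=1$, $H=1$ and $A\in[-1,1]$. The Riccati equation reads $P=A^2P\Sigma_V/(P+\Sigma_V)+\Sigma_W$, which has a solution in $[0,\Sigma_V+\Sigma_W]$. The pole is $F=A\Sigma_V/(P+\Sigma_V)\in[-1,1]$. The set $S=[-1,1]$ needs a bounded number of discs at each dyadic distance from the circle, so $\mathcal{N}_n(S)=\mathcal{O}(\ell)$. Hence $\mathcal{O}(\log^3n)$ bits give the posterior to within $1/n$, for any prior whose support satisfies (A\ref{hyp:size}) and any data bounded by $n^\gamma$.

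\subsection{Cycles}

If $S$ contains an arc of the unit circle, then $\mathcal{N}_n(S)$ is of order $n$. In the worst case one must then store the data, up to logarithmic factors. Intermediate rates occur too. Damping proportional to the squared frequency gives $S=\{e^{i\omega-\omega^2}:|\omega|\leq1\}$, for which $\mathcal{N}_n(S)$ is of order $\int_{-1}^1(\omega^2+1/n)^{-1}d\omega$, that is, $\sqrt n$.

\section{Summary}\label{sec:summary}

Bias in online parameter inference can be a feature of the problem, shared by every algorithm. We have computed the optimal bias for a harmonic model at zero amplitude. We have also found the worst-case memory, up to logarithmic factors, for linear Gaussian models with a given pole set.

Several questions remain. The two parts of Theorem \ref{theo:consis} differ by a factor $\log^8n$. Its lower bound is for one model per pole set, and other models with the same poles may be easier. Our algorithms know the horizon in advance. Finally, we do not know what replaces the pole set for nonlinear models.

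\appendix

\section{Proofs for Bias}\label{app:bias}

Under $\PP_0$ each $\xi(\omega)$ is $\CN(0,1)$, so $I(\omega)$ is a standard exponential variable. Put $G=n\lceil\ell\rceil$, $\omega_g=2\pi g/G$ for $1\leq g\leq G$, and $\mathcal{E}=\{\sup_\omega I(\omega)\leq\ell+2\log\ell\}$. Since $I$ is a trigonometric polynomial of degree less than $n$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\|I'\|_\infty\leq n\|I\|_\infty,\qquad\|I''\|_\infty\leq n^2\|I\|_\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:bias}]
For any algorithm and any $u$, testing on the set $\{I>u\}$ shows that the bias is at least $\Psi_n(u)-\PP_0(I(\hat\omega)>u)$. Take $u=\log(rM)+6\log\ell$. Proposition \ref{prop:level} gives the lower bound in \eqref{eq:sandwich}.

For the upper bound, use the importance sampler with $N=\min\{\lceil rM/\ell^2\rceil,n^2\}$. By Lemma \ref{lem:is} its bias is at most $\Psi_n(\log(N/\ell))+1/\ell$. If $N=n^2$, this is at most $C/\ell$ by Lemma \ref{lem:max}. Otherwise $\log(N/\ell)\geq\log(rM)-3\log\ell$, as required.

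It remains to count bits. Outside an event of probability $ne^{-n}$ we have $\max_t|y_t|^2\leq n$, and then $|\xi|,|\xi'|,I,|I'|\leq2n^3$. Cut $[0,2\pi)$ into $n^c$ equal arcs. For each particle keep only its arc and the running sum for $\xi$ at the midpoint of that arc. Keep the total weight through its logarithm, and round all stored numbers to multiples of $n^{-c}$. At the end, draw $\omega$ from $\nu$ conditioned on the selected arc. As $N\leq n^2$, a large absolute integer $c$ makes the output law differ from that of the exact procedure by at most $1/n$. The memory used is $\mathcal{O}(\ell\lceil M/\ell^2\rceil)$, which is at most $M$.

Finally, \eqref{eq:law} follows from \eqref{eq:sandwich} and Lemma \ref{lem:profile}, together with $\Psi_n(u)=1$ for $u<0$.
\end{proof}

\begin{prop}\label{prop:level}
Let $\hat\omega$ be the output of an $(M,r)$-algorithm with $M\geq1$, and let $u=\log(rM)+6\log\ell$. Then $\PP_0(I(\hat\omega)>u)\leq C/\ell$.
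\end{prop}

\begin{proof}
By Lemma \ref{lem:max} we may work on $\mathcal{E}$ and assume $u\leq2\ell$. Let $\omega_{\hat g}$ be a grid point nearest to $\hat\omega$ on the circle. On $\mathcal{E}$, \eqref{eq:bern} gives $|I(\hat\omega)-I(\omega_{\hat g})|\leq 2n\ell\cdot\pi/G<7$.

Put $\lambda=\sqrt{u-8}$, and $\phi_h=2\pi h/\lceil\ell\rceil$ for $1\leq h\leq\lceil\ell\rceil$. We have $(u-7)\cos^2(\pi/\lceil\ell\rceil)\geq\lambda^2$. So $\mathcal{E}\cap\{I(\hat\omega)>u\}$ is contained in the union over $g,h$ of the events
\[
D_{g,h}=\big\{\hat g=g,\ \RE\big(e^{-i\phi_h}\xi(\omega_g)\big)\geq\lambda\big\}.
\]
Let $\PP_{g,h}$ be the law under which the data are $v_{g,h}+\varepsilon$, where $v_{g,h,t}=\lambda n^{-1/2}e^{i\phi_h+i\omega_gt}$. Then
\[
\frac{d\PP_{g,h}}{d\PP_0}=\exp\big\{2\lambda\RE\big(e^{-i\phi_h}\xi(\omega_g)\big)-\lambda^2\big\}\geq e^{\lambda^2}\quad\text{on }D_{g,h}.
\]
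Therefore $\PP_0(D_{g,h})\leq e^{-\lambda^2}\PP_{g,h}(\hat g=g)$.

Fix $h$. We have $|v_{g,h,t}|^2=\lambda^2/n\leq2\ell/n$, and Parseval's identity gives $\sum_g|\langle v_{g,h},x\rangle|^2=\lambda^2\lceil\ell\rceil|x|^2$. So the family $(v_{g,h})_g$ is $(2\ell,4\ell^2)$-diffuse in the sense of Appendix \ref{app:tech}. Proposition \ref{prop:info} yields $\sum_g\PP_{g,h}(\hat g=g)\leq C\ell^4rM$. Summing over $h$,
\[
\sum_{g,h}\PP_0(D_{g,h})\leq C\ell^5rMe^{-u}=C/\ell .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:is}
The importance sampler with $N$ particles satisfies $\|\hat\pi_n-\pi_n\|_{\tv}\leq\pi_n(I>\log(N/\ell))+1/\ell$ for all data.
\end{lem}

\begin{proof}
The amplitude is drawn from its exact conditional law, so only $\omega$ matters. By exchangeability, Jensen's inequality and $Z\geq1$, the density of $\hat\omega$ with respect to $\nu$ is
\[
\E\bigg[\frac{Nw(\omega)}{w(\omega)+\sum_{j=2}^Nw(\omega^j)}\bigg]\geq\frac{Nw(\omega)}{w(\omega)+NZ}\geq\frac{w(\omega)}Z\Big(1-\frac{w(\omega)}N\Big).
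\]
On $\{I\leq\log(N/\ell)\}$ we have $w/N\leq1/\ell$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:profile}
If $\nu$ is uniform, then $|\Psi_n(u)-(1-u/\ell)_+|\leq C\log\ell/\ell$ for all $u\geq0$.
\end{lem}

\begin{proof}
Since $\Psi_n$ is non-increasing, it is enough to take $u\leq\ell$. Let $Z(u)=\int w\,\mathbf{1}\{I\leq u\}\,d\nu$. For every $u\geq 0$ we have $\E_0Z(u)=\int_0^ue^{-x/(n+1)}dx$. When $u\leq\ell$ this lies in $[u-1,u]$.

Write the integrand of $Z(u)$ as $\psi(\xi(\omega))$. The function $\psi$ is radial, and $\E_0\psi^2\leq e^u\leq n$. The complex correlation of $\xi(\omega)$ and $\xi(\omega')$ is $\varrho=n^{-1}\sum_te^{-i(\omega-\omega')t}$. After multiplying $\xi(\omega')$ by a unit complex number, which does not change $\psi$, the two are planar Gaussian vectors with correlation $|\varrho|$. By Mehler's formula, the covariance of $\psi(\xi(\omega))$ and $\psi(\xi(\omega'))$ is $\sum_{k\geq1}|\varrho|^k\|\psi_k\|_2^2$, where $\psi_k$ is the Hermite component of degree $k$. As $\psi$ is even, $\psi_1=0$, so the covariance is at most $n|\varrho|^2$. The average of $|\varrho|^2$ over $\omega'$ is $1/n$. Hence $\operatorname{Var}Z(u)\leq1$ and $\E_0|Z(u)-u|\leq2$.

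On $\mathcal{E}$ we have $Z=Z(\ell+2\log\ell)$. Also $\E_0[Z(\ell+2\log\ell)-Z(\ell)]\leq2\log\ell$. So $\E_0[|Z-\ell|\mathbf{1}_{\mathcal{E}}]\leq2+2\log\ell$. Because $Z(u)\leq Z$,
\[
\Big|\frac{Z(u)}Z-\frac u\ell\Big|\leq\frac{|Z-\ell|+|Z(u)-u|}{\ell}.
\]
Take expectations on $\mathcal{E}$, use Lemma \ref{lem:max} on its complement, and note that $\Psi_n(u)=1-\E_0[Z(u)/Z]$.
\end{proof}

\begin{lem}\label{lem:max}
$\PP_0(\mathcal{E}^c)\leq C/\ell$.
\end{lem}

\begin{proof}
At a maximum point $I'=0$, and some grid point is within $\pi/(n\ell)$. By \eqref{eq:bern}, $\max_gI(\omega_g)\geq(1-5/\ell^2)\|I\|_\infty$. So $\PP_0(\mathcal{E}^c)\leq G\exp\{-(1-5/\ell^2)(\ell+2\log\ell)\}\leq C/\ell$.
\end{proof}

\section{Proofs for Consistency}\label{app:consis}

\begin{proof}[Proof of Theorem \ref{theo:consis}(i)]
Fix $\theta$ and $t\leq n$. Call a quantity \emph{moderate} if its norm is at most $n^C$, with $C$ depending only on $(d_x,d_y,\gamma)$. If a moderate $d_x\times d_x$ matrix has spectral radius at most one, then its first $n$ powers are moderate. Indeed, when a power of its Schur form is expanded, a product containing $d_x$ strictly triangular factors vanishes. We show that the state determines the log-likelihood to within $1/(4n)$.

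\emph{Step 1: reduction to two statistics.} Define
\begin{equation}\label{eq:pred}
u_1=0,\qquad u_{k+1}=Fu_k+Ky_k,\qquad e_k=y_k-Hu_k .
\end{equation}
Let $O$ be the matrix with block rows $HF^{k-1}$, $k\leq t$, and let $\Lambda$ be block diagonal with $t$ blocks $\Omega$. We have $X_{k+1}-u_{k+1}=F(X_k-u_k)+W_k-KV_k$. So $e=e_{1:t}$ equals $OX_1$ plus a linear function of the noises. If $X_1$ were $\mathcal{N}(0,P)$, then \eqref{eq:pred} would be the Kalman filter and $e$ would be $\mathcal{N}(0,\Lambda)$. Hence in general
\[
e\sim\mathcal{N}(O\bar x,\Sigma),\qquad\Sigma=\Lambda+ODO^\top,\qquad D=\Sigma_1-P .
\]
The map $y\mapsto e$ has determinant one. Its inverse, $y_k=e_k+H\sum_{j<k}A^{k-1-j}Ke_j$, is moderate. The covariance of $Y_{1:t}$ is at least $n^{-\gamma}$ times the identity, so $\Sigma^{-1}$ is moderate. Applying the resolvent identity twice gives
\[
\Sigma^{-1}=\Lambda^{-1}-\Lambda^{-1}O\,\big(D-DO^\top\Sigma^{-1}OD\big)\,O^\top\Lambda^{-1}.
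\]
Thus, apart from a term that does not involve the data, the log-likelihood is a quadratic polynomial with moderate coefficients in the moderate quantities
\begin{equation}\label{eq:q}
q_1=\sum_{k\leq t}e_k^\top\Omega^{-1}e_k,\qquad q_2=\sum_{k\leq t}(F^\top)^{k-1}H^\top\Omega^{-1}e_k .
\end{equation}
It suffices to find $q_1,q_2$ to within $n^{-C_0}$, for a suitable $C_0$.

\emph{Step 2: separating the poles.} Let $\eta=n^{-C_1}\leq1/(8n)$. In a Schur form of $F$, replace the eigenvalues $\lambda_j$ in turn by points $\zeta_j$ within $\eta/4$ of $(1-\eta/2)\lambda_j$. Choose each at distance at least $\eta/(8d_x)$ from the earlier ones, which is possible by comparing areas. This gives a complex matrix $\tilde F$ with $\|\tilde F-F\|\leq\eta$ and $|\zeta_j|\leq1-\eta/4$.

Replace $F$ by $\tilde F$ in \eqref{eq:pred} and \eqref{eq:q}, keeping $K,H,\Omega$ fixed and using plain transposes. The powers of $F$ and $\tilde F$ are moderate, with exponents not depending on $C_1$. So $q_1,q_2$ change by at most $n^C\eta$, with $C$ not depending on $C_1$. Fix $C_1$ so that this is below $n^{-C_0}/2$. From now on $u_k,q_1,q_2$ refer to $\tilde F$.

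The projections $\Pi_j=\prod_{k\neq j}(\tilde F-\zeta_k)/(\zeta_j-\zeta_k)$ are moderate, and $\tilde F^k=\sum_j\zeta_j^k\Pi_j$. Put $R=H^\top\Omega^{-1}H$ and $\Xi=\sum_{k\geq0}(\tilde F^\top)^kR\tilde F^k$. Then $\Xi$ is symmetric and moderate, and $R=\Xi-\tilde F^\top\Xi\tilde F$.

\emph{Step 3: explicit formulae.} By \eqref{eq:bank},
\begin{equation}\label{eq:uT}
u_{t+1}=\sum_j\Pi_jK\mathsf{f}_t(\zeta_j),\qquad \Upsilon:=\sum_{k\leq t}u_ky_k^\top=\sum_j\Pi_jK\mathsf{g}_t(\zeta_j).
\end{equation}
The equation for $\Xi$ and the recursion for $u_k$ give
\begin{align*}
u_k^\top Ru_k&=u_k^\top\Xi u_k-u_{k+1}^\top\Xi u_{k+1}+2y_k^\top K^\top\Xi\tilde Fu_k+y_k^\top K^\top\Xi Ky_k,\\
(\tilde F^\top)^{k-1}Ru_k&=(\tilde F^\top)^{k-1}\Xi u_k-(\tilde F^\top)^k\Xi u_{k+1}+(\tilde F^\top)^k\Xi Ky_k .
\end{align*}
Both telescope when summed over $k$, so
\begin{align*}
q_1&=\operatorname{tr}\big[(\Omega^{-1}+K^\top\Xi K)Q_t\big]+2\operatorname{tr}\big[(K^\top\Xi\tilde F-\Omega^{-1}H)\Upsilon\big]-u_{t+1}^\top\Xi u_{t+1},\\
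q_2&=\sum_j\Pi_j^\top\big(H^\top\Omega^{-1}-\tilde F^\top\Xi K\big)\mathsf{h}_t(\zeta_j)+(\tilde F^\top)^t\Xi u_{t+1}.
\end{align*}
All factors here and in \eqref{eq:uT} are moderate. It therefore suffices to know $Q_t$, and $\mathsf{f}_t,\mathsf{g}_t,\mathsf{h}_t$ at the points $\zeta_j$, to within $n^{-C_2}$ for a suitable $C_2$.

\emph{Step 4: interpolation.} Each $\zeta_j$ is within $\eta$ of $S$, hence within $2\rho(z_0)$ of some centre $z_0$ of the cover. The disc of radius $4\rho(z_0)$ about $z_0$ lies in $\{|z|\leq1+1/n\}$. There, any entry $\varphi$ of $\mathsf{f}_t,\mathsf{g}_t,\mathsf{h}_t$ is a polynomial bounded by a moderate number $\Phi$. By Cauchy's estimates, $\varphi(z_0+2\rho(z_0)x)=\sum_kc_kx^k$ with $|c_k|\leq\Phi2^{-k}$.

Interpolation at the $L$-th roots of unity replaces $x^k$ by $x^{k\bmod L}$. Its error on $|x|\leq1$ is thus at most $4\Phi2^{-L}$. Errors in the node values are amplified by at most $L$, and rounding errors in \eqref{eq:bank} by a moderate factor. So $L=\mathcal{O}(\ell)$ nodes per disc and $\mathcal{O}(\ell)$ bits per number give accuracy $n^{-C_2}$. This yields the stated memory and cost.

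It follows that two admissible data records leading to the same state have log-likelihoods within $1/(2n)$ of each other at every $\theta$. The ratio of their posterior densities is then at least $e^{-1/n}$, so the posteriors are within $1/n$ in total variation. Take $\hat\pi_t$ to be the posterior of one fixed admissible record for each state; this choice avoids any question of measurability in Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:consis}(ii)]
Identify $\CC$ with $\mathbb{R}^2$. Since $\Sigma_W=0$ we may take $P=0$. The poles are then $z$ and $\bar z$, and (A\ref{hyp:poles}-\ref{hyp:size}) hold.

Let $\pi=\sum_{k\geq1}2^{-k}\pi^{(k)}$, where $\pi^{(k)}$ is uniform on a $2^{-k}$-net of $\Theta$ with at most $C16^k$ points. Every ball of radius $\delta\leq1$ centred in $\Theta$ has mass at least $c\delta^5$. The signal $\mu(\theta)=(az^{t-1})_{t\leq n}$ is $n^2$-Lipschitz. So Proposition \ref{prop:transfer} applies, with $b=11$ and an absolute constant $C_\star$.

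For $\tau=n2^{-k}$, $0\leq k\leq\lceil\log_2n\rceil$, put $S_\tau=\{z\in S:1/\tau\leq1-|z|+1/n\leq2/\tau\}$. These sets cover $S$. In each $S_\tau$, choose a maximal set of points whose arguments are at least $64/\tau$ apart on the circle. Every point of $S_\tau$ is within $65/\tau$ of a chosen point, and $\rho\geq1/(8\tau)$ on $S_\tau$. So $S_\tau$ is covered by a bounded number of admissible discs per chosen point. Hence for some $\tau$ the chosen points $z_1,\dots,z_J$ satisfy
\[
c\,\ell^5rM\leq c\,\mathcal{N}_n(S)/\ell\leq J\leq\tau\leq n .
\]

Let $a=(21C_\star\ell/\tau)^{1/2}$, so that $a^2\leq C\ell^{-4}$. Put $\theta_j=(z_j,a)$ and $v_j=\mu(\theta_j)$. Since $|z_j|\geq1-2/\tau$ and $(1-e^{-4})/4>1/5$, we have $|v_j|^2\geq a^2\tau/5$. Also $|v_{j,t}|^2\leq a^2(1-1/\tau+1/n)^{2(t-1)}$. The sum of these bounds over $t\leq n$ is at most $2a^2\tau$, because either $\tau=n$ or $\tau\leq n/2$.

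Let $\delta_{jk}\in[64/\tau,\pi]$ be the angle between $z_j$ and $z_k$, for $j\neq k$. Then $|1-\bar z_jz_k|^2\geq4|z_jz_k|\sin^2(\delta_{jk}/2)\geq\delta_{jk}^2/\pi^2$. Summing a geometric series gives
\[
|\langle v_j,v_k\rangle|\leq2\pi a^2/\delta_{jk}\leq a^2\tau/10 .
\]
Thus $|v_j-v_k|^2\geq a^2\tau/5>4C_\star\ell$. By the spacing of the angles, the absolute row sums of the Gram matrix are at most $Ca^2\tau\ell\leq C\ell^2$, and so is its largest eigenvalue. The family $(v_j)$ is therefore $(C\ell,C\ell^2)$-diffuse. Proposition \ref{prop:transfer} gives
\[
\frac1J\sum_j\big(1-\Bias_n(\theta_j)\big)\leq\frac{C\ell^4rM}J\leq\frac C\ell .\qedhere
\]
\end{proof}

\section{Proofs for Dimension}\label{app:dim}

We use the fact that the laws of $v+\varepsilon$ and $v'+\varepsilon$ are within $|v-v'|$ in total variation.

\begin{proof}[Proof of Theorem \ref{theo:dim}(i)]
Fix $\beta'\in(d/(2s),\beta)$ and cut $[0,1]^d$ into cubes of side $\delta=1/\lceil n^{\beta'/d}\rceil$. On each cube replace $m_\theta(x)$ by its Taylor polynomial in $\theta$ of degree $s-1$. The joint law of $\theta$ and the data changes by at most $C\sqrt n\,\delta^s\to0$ in total variation. The expected distance between the two posteriors is at most twice this.

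On each cube the new log-likelihood is a polynomial of bounded degree, whose coefficients are sums over $t$. When $\max_t|y_t|\leq n$, an event of probability tending to one, storing them with $\mathcal{O}(\ell)$ bits each changes the log-likelihood by $o(1)$ uniformly. The memory is $\mathcal{O}(n^{\beta'}\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:dim}(ii)]
Fix $\beta'$ strictly between $\beta$ and $\min\{1,d/(2s)\}$. Put $n_k=2^{k!}$, $a_k=n_k^{-1/2}\log n_k$ and $J_k=\lceil n_k^{\beta'/d}\rceil^d$. Starting from $[0,1]^d$ at level zero, cut each cube of level $k-1$ into $J_k$ equal cubes of level $k$, labelled $1,\dots,J_k$. Their side is $\delta_k=n_k^{-\beta'/d+o(1)}$. Let $j_k(\theta)$ be the label of the level-$k$ cube containing $\theta$.

The \emph{core} of a level-$k$ cube is the concentric cube of side $(1-\epsilon2^{-k}/d)\delta_k$. Choose a smooth $\chi_k:[0,1]^d\to[0,1]$ that equals one on these cores and vanishes near the faces of the cubes, with derivatives up to order $s$ bounded by $C(2^k/\delta_k)^s$. Define
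\[
m_\theta(x)=\sum_{k\geq1}a_k\chi_k(\theta)e^{ij_k(\theta)x}.
\]
Since $s\beta'/d<1/2$, the series $\sum_ka_k(2^k/\delta_k)^s$ converges, and (A\ref{hyp:reg}) holds.

Take $n=n_k$ and $J=J_k$ with $k$ large, so that $n^{\beta'}\leq J\leq n$. With probability tending to one, the design has two properties. First, $\sum_t\cos(qX_t)\leq n/2$ for all integers $1\leq q\leq n$, by Hoeffding's inequality. Second, each of $n$ equal arcs of the circle contains at most $\ell$ points $X_t$, because $n(e/\ell)^\ell\to0$. Condition on such a design. The algorithm becomes an $(M_n,r_n)$-algorithm for $Y=\mu(\theta)+\varepsilon$, where $\mu(\theta)=(m_\theta(X_t))_{t\leq n}$ is $C\sqrt n$-Lipschitz. So Proposition \ref{prop:transfer} applies, with $b=2d+1$.

Let $v_j=(a_ke^{ijX_t})_{t\leq n}$ for $1\leq j\leq J$. The first property gives $|v_j-v_{j'}|^2\geq a_k^2n=\ell^2$ for $j\neq j'$. The matrix $(\sum_jv_{j,t}\bar v_{j,t'})_{t,t'}$ has entries bounded by $a_k^2\min\{n,\pi/\operatorname{dist}(X_t,X_{t'})\}$. By the second property its absolute row sums are at most $Ca_k^2n\ell^2$. Hence $(v_j)$ is $(\ell^2,C\ell^4)$-diffuse, and so is any subfamily.

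Let $\mathcal{C}$ be the set of $\theta$ lying in a core at each of the levels $1,\dots,k$. Then $\pi(\mathcal{C})\geq1-\epsilon$. Group the parameters into classes of $J$ points, which occupy the same relative position in the $J$ subcubes of one cube of level $k-1$. Given its class, $\theta$ is uniform on that class. For the members of a class that lie in $\mathcal{C}$, the first $k-1$ terms of $m_\theta$ coincide and the $k$-th term gives $v_{j_k(\theta)}$. The later terms contribute a vector of norm at most $\sqrt n\sum_{k'>k}a_{k'}\leq1/n$. By Proposition \ref{prop:transfer}, the sum of one minus the conditional bias over these members is at most $C\ell^7n^\beta$. Divide by $J$, and average over classes and designs. This gives $\int_{\mathcal{C}}(1-\Bias_n)\,d\pi\to0$ along $n=n_k$.
\end{proof}

\section{Technical Results: Limited Memory}\label{app:tech}

Call $v_1,\dots,v_J\in\CC^n$ \emph{$(E,\Gamma)$-diffuse} if the numbers $\kappa_t=\max_j|v_{j,t}|^2$ satisfy
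\[
\kappa_t\leq\frac1{128\ell},\qquad\sum_t\kappa_t\leq E,\qquad\text{and}\qquad\sum_j|\langle v_j,x\rangle|^2\leq\Gamma|x|^2\quad\text{for all }x\in\CC^n .
\]
The smallest such $\Gamma$ is the largest eigenvalue of the Gram matrix of the family.

\begin{prop}\label{prop:transfer}
Let $Y=\mu(\theta)+\varepsilon$, where $\Theta\subseteq[-1,1]^d$ and $\mu:\Theta\to\CC^n$ is $n^2$-Lipschitz. Suppose that $\pi$ gives mass at least $n^{-b}$ to each ball of radius $n^{-2}$ centred in $\Theta$. There is a $C_\star=C_\star(b,d)$ such that the following holds. Let $\theta_1,\dots,\theta_J\in\Theta$, with $J\leq n$, satisfy $|\mu(\theta_j)-\mu(\theta_k)|^2>4C_\star\ell$ for $j\neq k$. Suppose that $|\mu(\theta_j)-v_0-v_j|\leq1/n$ for a fixed vector $v_0$ and an $(E,\Gamma)$-diffuse family $(v_j)$. Then every $(M,r)$-algorithm satisfies
\[
\sum_{j=1}^J\big(1-\Bias_n(\theta_j)\big)\leq7+C\,\Gamma(1+E\ell)\,rM .
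\]
\end{prop}

\begin{proof}
We begin with a posterior concentration argument of the standard kind \cite{ggv}. Fix the true $\theta$ and write $\Delta=\mu(\theta')-\mu(\theta)$. The set $\mu(\Theta)$ has a $(1/n)$-net with at most $n^{3d+1}$ points. With probability at least $1-2/n$, we have $|\varepsilon|\leq n$ and $|\RE\langle\varepsilon,\Delta\rangle|\leq\sqrt{(3d+2)\ell}\,|\Delta|$ at all points of the net. On this event $|\RE\langle\varepsilon,\Delta\rangle|\leq c\sqrt\ell\,(|\Delta|+1)$ for all $\theta'$.

The log-likelihood ratio $2\RE\langle\varepsilon,\Delta\rangle-|\Delta|^2$ is then at most $c'\ell-|\Delta|^2/2$ everywhere. It is at least $-c'\ell$ on $\{|\Delta|\leq1\}$, a set of prior mass at least $n^{-b}$. Taking $C_\star=2(2c'+b+1)$ gives $\E_\theta\pi_n(|\Delta|^2>C_\star\ell)\leq3/n$.

The sets $\Theta_j=\{\theta':|\mu(\theta')-\mu(\theta_j)|^2\leq C_\star\ell\}$ are disjoint. Put $\hat\jmath=j$ if $\hat\theta\in\Theta_j$, and $\hat\jmath=0$ if there is no such $j$. Testing on $\Theta_j$ gives $1-\Bias_n(\theta_j)\leq3/n+\PP_{\theta_j}(\hat\jmath=j)$. Replacing the mean $\mu(\theta_j)$ by $v_0+v_j$ changes this probability by at most $1/n$. The known shift $v_0$ can be absorbed into the update rule. Sum over $j$ and apply Proposition \ref{prop:info}.
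\end{proof}

\begin{prop}\label{prop:info}
Let $v_1,\dots,v_J$ be $(E,\Gamma)$-diffuse, with $J\leq n^2$. Let $\PP_j$ be the law under which the data are $v_j+\varepsilon$. If $\hat\jmath$ is the output of an $(M,r)$-algorithm, then, for an absolute constant $C$,
\[
\sum_{j=1}^J\PP_j(\hat\jmath=j)\leq3+C\,\Gamma(1+E\ell)\,rM .
\]
\end{prop}

\begin{proof}
By conditioning on the seed, we may assume that the algorithm is deterministic. Split $\{1,\dots,n\}$ greedily into consecutive blocks on which $\sum_t\kappa_t\leq1/(64\ell)$. Every block but the last has a sum above $1/(128\ell)$. So the number of blocks is $B\leq\min\{n,1+128E\ell\}$. A superscript $b$ denotes restriction to block $b$.

Let $\mathcal{T}$ list the states at the ends of all blocks in all sweeps. It takes at most $2^{BrM}$ values and determines $\hat\jmath$. The state leaving a block is a function of the state entering it and of the data in the block. Hence each event $\{\mathcal{T}=\sigma\}$ is a product set $\prod_bA_b(\sigma)$. In particular, under $\PP_0$ the blocks remain independent given $\mathcal{T}$.

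\emph{Step 1: truncation.} Let $x_{jb}=2\RE\langle v_j^b,Y^b\rangle$. The likelihood ratio of $\PP_j$ to $\PP_0$ on block $b$ is $\exp\{x_{jb}-|v_j^b|^2\}$. Put
\[
\psi_{jb}=\exp\{\min(x_{jb},1)-|v_j^b|^2\},\qquad c_{jb}=\E_0\psi_{jb},\qquad m_{jb}=\E_0[\psi_{jb}/c_{jb}-1\,|\,\mathcal{T}].
\]
Under $\PP_j$, the variable $x_{jb}$ is Gaussian with mean and variance $2|v_j^b|^2\leq1/(32\ell)$. So $0\leq1-c_{jb}\leq\PP_j(x_{jb}>1)\leq n^{-4}$. By conditional independence, the likelihood ratio $L_j$ of $\mathcal{T}$ satisfies
\begin{equation}\label{eq:L}
L_j\geq(1-n^{-4})^B\prod_b(1+m_{jb}).
\end{equation}

\emph{Step 2: the Hellinger distance.} We have $\E_0m_{jb}=0$. For $b\neq b'$, conditional independence followed by independence gives
\[
\E_0[m_{jb}m_{jb'}]=\E_0\big[(\psi_{jb}/c_{jb}-1)(\psi_{jb'}/c_{jb'}-1)\big]=0 .
\]
Thus $S_j=\sum_bm_{jb}$ and $V_j=\sum_bm_{jb}^2$ satisfy $\E_0S_j=0$ and $\E_0S_j^2=\E_0V_j$. We claim that
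\[
\prod_b(1+m_{jb})^{1/2}\geq1+S_j/2-S_j^2-5V_j .
\]
If $V_j\leq1/4$, use $\log(1+m)\geq m-m^2$ for $|m|\leq1/2$, which bounds the left side below by $1+(S_j-V_j)/2$. If $V_j>1/4$, the right side is negative, since $S_j/2-S_j^2\leq1/16$. Together with \eqref{eq:L}, the claim gives
\begin{equation}\label{eq:hell}
1-\E_0\sqrt{L_j}\leq n^{-3}+6\,\E_0V_j .
\end{equation}

\emph{Step 3: summing over the signals.} Fix $b$ and a unit vector $\alpha\in\mathbb{R}^J$. The function $\varphi=\sum_j\alpha_j(\psi_{jb}/c_{jb}-1)$ of $Y^b$ has mean zero. Each $\psi_{jb}$ is $e$-Lipschitz in $x_{jb}$. By the Cauchy--Schwarz inequality and the definition of $\Gamma$, it follows that $\varphi$ is $7\sqrt\Gamma$-Lipschitz.

We use Gaussian concentration \cite[Theorem 5.5]{blm}: a centred $K$-Lipschitz function $f$ of independent $\mathcal{N}(0,1)$ variables satisfies $\E e^{\lambda f}\leq e^{\lambda^2K^2/2}$ for all real $\lambda$. Our coordinates have variance $1/2$, so $\E_0e^{\lambda\varphi}\leq e^{49\Gamma\lambda^2/4}$. For an event $A$ of positive probability and $\lambda>0$, Jensen's inequality gives
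\[
\lambda\,\E_0[\varphi\,|\,A]\leq49\Gamma\lambda^2/4+\log(1/\PP_0(A)).
\]
Take $A=A_b(\sigma)$ and optimize over $\lambda$ and $\alpha$. On $\{\mathcal{T}=\sigma\}$ this yields $\sum_jm_{jb}^2\leq49\Gamma\log(1/\PP_0(A_b(\sigma)))$. Now sum over $b$, use $\prod_b\PP_0(A_b(\sigma))=\PP_0(\mathcal{T}=\sigma)$ and take expectations. The entropy of $\mathcal{T}$ is at most $BrM\log2$, so
\begin{equation}\label{eq:V}
\sum_j\E_0V_j\leq49\,\Gamma BrM .
\end{equation}

Finally, $L_j\leq2+2(\sqrt{L_j}-1)^2$ and $\E_0L_j=1$. Hence $\PP_j(\hat\jmath=j)\leq2\PP_0(\hat\jmath=j)+4(1-\E_0\sqrt{L_j})$. Summing over $j$ and using \eqref{eq:hell} and \eqref{eq:V} completes the proof.
\end{proof}

\end{document}
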